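# Stepsize Acceleration under Multiplicative Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Occasional long steps speed up gradient descent, but they also magnify errors in the gradient. We determine how much of the speedup survives when stochastic gradients satisfy the strong growth condition with constant $\rho$. We construct predetermined step sizes and batch sizes for which stochastic gradient descent, without momentum, reaches accuracy $\varepsilon$ on every smooth convex function using $O(\rho\,\varepsilon^{-1/p_*})$ samples, where $p_*=\log_2(1+\sqrt2)$ is the silver exponent. This improves the constant-step bound $O(\rho/\varepsilon)$, has no logarithmic factor, and attains the exponent that is optimal even with exact gradients. With one sample per step, the best convergence exponent is within $O(\sqrt{\rho-1})$ of $p_*$ and exceeds one for every $\rho$. For least squares with a binary feature of prevalence $1/\rho$, we find it exactly: $1+\frac2\pi\arcsin\rho^{-1/2}$. All guarantees are for the expected error of the last iterate.

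**Keywords:** Stochastic gradient descent, silver stepsizes, strong growth condition, batch-size schedules

## 1 Introduction

A long gradient step is a bet on low curvature. Where the objective is flat, it makes the progress of many short steps. Where the objective bends, it overshoots, and later steps must repair the damage. The silver stepsize schedule balances these cases. With it, gradient descent converges at a rate of about $T^{-1.27}$ on smooth convex functions, compared with $T^{-1}$ for a constant step.

Sampling disturbs this balance. For many stochastic gradients, the noise is proportional to the gradient itself. An overshoot then raises the noise in the steps meant to repair it, and the next long step magnifies what they leave behind. The silver schedule diverges under any fixed amount of such noise, already in one dimension (Section 2).

Larger batches are the obvious remedy, but their cost in samples can erase the saving in steps. Bai, Zeng, and Zhou (2025) ask whether the silver schedule has a stochastic generalization that converges faster while keeping the variance under control. We settle this question under the strong growth condition, the standard model of multiplicative noise, and we count every sample.

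Our main result, Theorem 3.2, shows that the noise costs only a factor proportional to the growth constant $\rho$. Stochastic gradient descent (SGD) reaches accuracy $\varepsilon$ in $O(\varepsilon^{-0.7865})$ steps and $O(\rho\,\varepsilon^{-0.7865})$ samples. The best earlier bound we know for SGD without momentum in this model is $O(\rho/\varepsilon)$. No predetermined nonnegative step sizes give a better exponent, even when gradients are exact.

Theorem 3.1 describes what remains when the batch size cannot vary. Acceleration is possible at every noise level, and the best exponent tends to the silver exponent as the noise vanishes. Under heavy noise, a fixed batch size cannot attain the silver exponent. The obstruction is a single rare feature, for which Theorem 4.1 gives the optimal rate up to constants.

**Relation to prior work.** Chebyshev step sizes accelerate gradient descent on quadratics (Young, 1953). Beyond quadratics, Grimmer (2024) obtains gains from long steps, and Altschuler and Parrilo (2025a,b) prove the silver rate. Ye and Liu (2026) and Jeong and Hong (2026) show that its exponent is optimal for deterministic schedules. Randomized schedules can exceed it with exact gradients (arXiv:2612.42935).

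Grimmer, Shu, and Wang (2024) and Zhang and Jiang (2024) build schedules by joining two blocks with a long step. We use their recursive design, and the noiseless case of our joining rule corresponds to theirs. Our proof also compares the run with one of its earlier iterates, as in Shamir and Zhang (2013). The new ingredients are a joining inequality for noisy gradients and a way of dividing accuracy between the blocks that keeps the recursion stable.

Under strong growth, Schmidt and Le Roux (2013) prove the $O(1/T)$ rate for a constant step. Vaswani, Bach, and Schmidt (2019) obtain $O(\rho^2/T^2)$ by adding momentum. Our question concerns the unmodified SGD update.

Several papers study long steps with inexact gradients. Agarwal, Goel, and Zhang (2021) order Chebyshev steps to control additive perturbations on quadratics. Vernimmen and Glineur (2025) examine deterministic relative errors numerically. Bai, Zeng, and Zhou (2025) and Bai and Zhou (2026) treat strongly convex problems with a fixed noise level, and arXiv:2612.38556 treats convex problems whose noise can persist at a minimizer. A fixed variance bound does not capture the feedback from overshoot to noise. Sampling costs are also the subject of arXiv:2612.50733, and spending more queries on long steps has been proposed in *Silver stepsize for faster zeroth-order optimization*.

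Our lower bound uses exact second moments of least-squares SGD (Défossez and Bach, 2015). Larsson (2026) uses such moments for a rare binary feature to bound the risk at every constant rate, including unstable rates. We use a one-feature version with varying rates, together with the classical growth calculation for products with zeros on a ray (Levin, 1964).

## 2 Long steps, noise, and the sampling budget

Let $f:\mathbb R^d\to\mathbb R$ be convex, with an $L$-Lipschitz gradient and a minimizer $x^*$. An oracle call at $x$ returns a vector $g$ that satisfies, conditionally on all earlier calls,
$$
\mathrm E g=\nabla f(x),\qquad \mathrm E\|g\|^2\le\rho\|\nabla f(x)\|^2. \tag{1}
$$
This is the strong growth condition. Rescaled derivatives along a uniformly random coordinate or direction satisfy it with $\rho=d$. Unbiased gradient compression with relative variance $\omega$ satisfies it with $\rho=1+\omega$.

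**Schedules and their error.** A schedule is a deterministic list of step sizes $h_t\ge0$ and batch sizes $B_t\ge1$, for $0\le t<T$. The update is
$$
x_{t+1}=x_t-\frac{h_t}{L}\,\hat g_t,
$$
where $\hat g_t$ averages $B_t$ calls at $x_t$. The run uses $N=\sum_tB_t$ samples. Conditionally on the past,
$$
\mathrm E\|\hat g_t\|^2\le(1+s_t)\|\nabla f(x_t)\|^2,\qquad s_t=\frac{\rho-1}{B_t}. \tag{2}
$$
We call $s_t$ the noise level of step $t$. The *error* of a schedule is the supremum of
$$
\frac{\mathrm E f(x_T)-f(x^*)}{L\|x_0-x^*\|^2}
$$
over dimensions, functions, starting points, and oracles satisfying (1). Dividing $f$ by $L$, we assume $L=1$ from now on.

**The noiseless benchmark.** Write
$$
p_*=\log_2(1+\sqrt2)\approx1.2716,\qquad q_*=1/p_*\approx0.7864,\qquad a_*=\sqrt2-1,
$$
so that $a_*^{q_*}=1/2$. With exact gradients, the silver schedule has error $O(T^{-p_*})$. Conversely, for every $\delta>0$ there is a $c_\delta>0$ such that every list of $T$ predetermined nonnegative step sizes has
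$$
\text{error}\ \ge\ c_\delta T^{-p_*-\delta} \tag{3}
$$
with exact gradients (Ye and Liu, 2026; Jeong and Hong, 2026). Exact gradients satisfy (1), so (3) holds for every $\rho$. We use this result only to show that exponents above $p_*$ are impossible.

**A rare feature and the silver schedule.** Consider least squares with response zero and one feature $\sqrt{\rho\lambda}\,I$, where $I$ is Bernoulli with mean $1/\rho$ and $0<\lambda\le1$. Then $f(x)=\lambda x^2/2$, and the sampled gradient $\rho\lambda Ix$ satisfies (1) with equality. Independence gives
$$
\mathrm E x_T^2=x_0^2\prod_{t<T}\bigl\{(1-h_t\lambda)^2+s_th_t^2\lambda^2\bigr\}. \tag{4}
$$

For $T=2^k-1$, the silver steps exceed one and satisfy $\prod_t(h_t-1)=(T+1)^{-p_*}$. At $\lambda=1$, equation (4) and the convexity of $B\mapsto\log(1+(\rho-1)/B)$ give
$$
\mathrm E x_T^2\ \ge\ x_0^2\,(T+1)^{-2p_*}\Bigl(1+\frac{(\rho-1)T}{N}\Bigr)^{T}.
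$$
For every $\rho>1$, the silver schedule therefore diverges exponentially if its average batch size is bounded. Reallocating the samples is not enough, and the steps must change too.

## 3 Attainable rates and the choice of batch size

We first hold the batch size fixed and bound the best exponent as a function of the noise. We then let the batch size vary and recover the silver rate in the total number of samples.

### 3.1 Quantitative bounds at a fixed batch size

Let $\mathcal E_T(\rho)$ be the infimum of the error over schedules with $T$ steps and one sample per step. Define
$$
p(\rho)=\sup\{p:\mathcal E_T(\rho)=O(T^{-p})\}.
$$

**Theorem 3.1 (Exponents at a fixed batch size).** *For every $\rho>1$,*
$$
\max\Bigl\{p_*-800\sqrt{\rho-1},\ \ 1+\frac1{128\sqrt\rho}\Bigr\}
\ \le\ p(\rho)\ \le\
\min\Bigl\{p_*,\ \ 1+\frac2\pi\arcsin\frac1{\sqrt\rho}\Bigr\}.
$$
*For a fixed batch size $B$, the same bounds hold with $\rho$ replaced by $1+(\rho-1)/B$.*

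In particular, $p(\rho)\to p_*$ as $\rho\downarrow1$, although the silver schedule itself diverges for every $\rho>1$. A batch size of order $\rho/\delta^2$, independent of the horizon, gives exponent $p_*-\delta$. In the other direction, $p(\rho)<p_*$ for $\rho\ge6$. We have not optimized the numerical constants.

**Joining noisy blocks.** The *length* of a block of steps is $\tau=\sum_th_t$. Appendix A assigns each block a *defect*, which measures how far it falls short of an inequality satisfied by gradient flow. A block of defect at most one has error at most $1/(2\tau)$.

Two blocks can be joined by a long step. Suppose the first occupies a fraction $a$ of the total length, the blocks have defects $e_1$ and $e_2$, and the joining step has noise level $s$. The result then has defect at most
$$
e_2+a^2(e_1+s). \tag{5}
$$
When $e_1$ and $s$ are small, the second block occupies a fraction close to $(1-a)/(1+a)$. The choice $a=a_*$ makes the two fractions equal and gives the silver recursion.

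**Keeping the recursion stable.** With equal defects, the bound (5) grows by a factor $1+a_*^2$ at every level. We instead allow the first block a larger defect and require a smaller one of the second. Demanding requirements then occur in only a small share of the recursion. We meet those with a slower construction that uses many short blocks. Appendix B shows that this costs $O(\sqrt{\rho-1})$ in the exponent.

### 3.2 The silver rate with varying batch sizes

If batch sizes can vary, the blocks that need high accuracy can receive more samples. The next theorem shows that this removes the entire loss in the exponent.

**Theorem 3.2 (Silver sample complexity).** *There is an absolute constant $C$ with the following property. For every $\rho\ge1$ and $0<\varepsilon\le1/2$, some schedule has error at most $\varepsilon$ and satisfies*
$$
T\le C\varepsilon^{-q_*},\qquad N\le C\rho\,\varepsilon^{-q_*}.
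$$
*Its step sizes are positive and depend only on $\varepsilon$.*

By (3), the exponent $q_*$ cannot be reduced in either bound. Linear dependence on $\rho$ is also necessary. In the rare-feature example with $\lambda=1$, all sampled gradients vanish with probability at least $1-N/\rho$. An error of at most $1/4$ therefore requires $N\ge\rho/2$.

**Proof outline.** A short block of defect $e$ costs order $\rho/e$ samples. For the silver split,
$$
\min\Bigl\{\frac1{e_1}+\frac1{e_2}\ :\ e_2+a_*^2e_1=e\Bigr\}=\frac{(1+a_*)^2}{e}=\frac2e .
$$
The cost of accuracy thus doubles at each level, exactly as the number of steps does. To lose only a constant factor overall, however, we need defects that tend to zero as blocks grow.

We make room for this by taking $a=a_*-\delta$. The number of steps rises by a factor $1+O(\delta^2)$, while the cost of accuracy falls by a factor $1-\Omega(\delta)$. With $\delta$ of order $1/\log\tau$, the losses are summable over levels and the savings pay for the shrinking defects. Appendix C gives the construction.

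### 3.3 Strongly convex objectives

Repeating a block turns the convex guarantee into a linear rate. The usual bound for a constant step is $O(\rho\kappa\log(1/\varepsilon))$ samples at condition number $\kappa$.

**Corollary 3.3 (Strong convexity).** *Suppose $f$ is also $(1/\kappa)$-strongly convex, and let $0<\varepsilon\le1/2$. A schedule depending only on $\rho$, $\kappa$, and $\varepsilon$ achieves $\mathrm E\|x_T-x^*\|^2\le\varepsilon\|x_0-x^*\|^2$ with $O(\rho\,\kappa^{q_*}\log(1/\varepsilon))$ samples.*

*Proof.* Appendix C gives a block of length $\kappa$ and defect at most $1/2$ that uses $O(\rho\kappa^{q_*})$ samples. Strong convexity gives $2\kappa\{f(x)-f(x^*)\}\ge\|x-x^*\|^2$. By inequality (8) below, each run of the block therefore at least halves the expected squared distance to $x^*$. Repeat it $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

## 4 From convex objectives to a single rare feature

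The arcsine bound in Theorem 3.1 comes from the example in Section 2. There we can determine the optimal rate over all real step sizes. With one sample per step, (4) shows that the best error over unknown curvatures is
$$
\mathcal R_T(\rho)=\inf_{h\in\mathbb R^T}\ \sup_{0<\lambda\le1}\ \frac\lambda2\prod_{t<T}\bigl(1-2h_t\lambda+\rho h_t^2\lambda^2\bigr).
$$

**Theorem 4.1 (Exact exponent for a rare feature).** *Fix $\rho>1$ and put $\bar p=1+\frac2\pi\arcsin\rho^{-1/2}$. There are constants $c,C>0$, depending only on $\rho$, such that for all $T\ge1$,*
$$
cT^{-\bar p}\le\mathcal R_T(\rho)\le CT^{-\bar p}.
$$

A feature present in half of the observations permits the rate $T^{-3/2}$. At prevalence one quarter, the rate is $T^{-4/3}$. The exponent approaches the Chebyshev value two as prevalence tends to one, and it approaches one as prevalence vanishes.

The upper bound also covers noiseless least squares with one-hot features whose prevalences are at least $1/\rho$. The coordinates then have separate moment recursions, and a larger prevalence reduces every factor in the product. Appendix D gives the proof.

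## 5 Discussion

Multiplicative noise breaks the silver schedule but leaves the silver rate attainable. The repair uses an asymmetry in the recursion: the defect of the block before a long step enters with weight $a_*^2$, while that of the block after it enters in full. Dividing samples accordingly, and tilting the recursion slightly, gives the optimal exponent with no logarithmic loss.

Our guarantees assume unbiased gradients, known bounds on $L$ and $\rho$, and an accuracy chosen in advance. They do not cover additive noise. The constants are large, and momentum remains faster in the worst case. The results identify what the plain SGD update can achieve and are not a practical recommendation.

Two finer questions remain open. We do not know $p(\rho)$ exactly for general convex functions, or whether $p(\rho)<p_*$ for every $\rho>1$. We have also shown only that the two factors in $\rho\,\varepsilon^{-q_*}$ are separately necessary, and have no lower bound for their product.

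## AI Disclosure

An AI system derived the results and wrote this manuscript. The proofs are analytic and have not been checked by a proof assistant.

## Supplementary Materials

Appendix A defines defects and proves the rules for combining blocks. Appendices B and C use these rules to prove Theorems 3.1 and 3.2. Appendix D proves Theorem 4.1 and is independent of the other three.

## A Blocks and their defects

A *block* is a finite list of pairs $(h_t,s_t)$, $0\le t<T$, with $h_t>0$ and $s_t\ge0$. Its length is $\tau=\sum_th_t$.

A *run* of the block consists of a filtration $(\mathcal F_t)$, a square-integrable $\mathcal F_0$-measurable point $x_0$, and updates $x_{t+1}=x_t-h_t\hat g_t$. Here $\hat g_t$ is $\mathcal F_{t+1}$-measurable, and
$$
\mathrm E[\hat g_t\mid\mathcal F_t]=\nabla f(x_t),\qquad
\mathrm E[\|\hat g_t\|^2\mid\mathcal F_t]\le(1+s_t)\|\nabla f(x_t)\|^2 .
$$
Any consecutive part of a run is a run of the corresponding part of the block. Since $\nabla f$ is Lipschitz, all expectations below are finite.

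Write $f_t=\mathrm Ef(x_t)$ and $G_t=\mathrm E\|\nabla f(x_t)\|^2$. Define the *surplus* of the run by
$$
R=\sum_{t<T}h_t(f_t-f_T)-\frac12\sum_{t<T}(1+s_t)h_t^2G_t .
$$
For $e\ge0$, the block has *defect at most $e$* if
$$
R\ge\tfrac12(1-e)\tau^2G_T \tag{6}
$$
for every convex $f$ with a $1$-Lipschitz gradient and every run.

### A.1 Comparison with a point chosen before the run

**Lemma A.1.** *For every square-integrable $\mathcal F_0$-measurable point $z$,*
$$
\tfrac12\mathrm E\|x_T-z\|^2+\tau\{f_T-\mathrm Ef(z)\}+R\le\tfrac12\mathrm E\|x_0-z\|^2. \tag{7}
$$

*Proof.* Unbiasedness and convexity give
$$
\tfrac12\mathrm E\|x_{t+1}-z\|^2\le\tfrac12\mathrm E\|x_t-z\|^2-h_t\{f_t-\mathrm Ef(z)\}+\tfrac12(1+s_t)h_t^2G_t .
$$
Sum over $t$. ∎

If the defect is at most one, then $R\ge0$. Taking $z=x^*$ gives
$$
\mathrm E\|x_T-x^*\|^2+2\tau\{f_T-f(x^*)\}\le\mathrm E\|x_0-x^*\|^2. \tag{8}
$$
Such a block therefore has error at most $1/(2\tau)$.

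### A.2 Joining two blocks

**Lemma A.2.** *Let $\tau>0$, $0<a<1$, $0\le e_1<1$, and $e_2,s\ge0$. Define*
$$
k=\frac{1-e_1}{1+s},\qquad m=1-a^2(1-k),\qquad\theta=a\sqrt{k/m},
$$
$$
\tau_1=a\tau,\qquad\tau_2=\frac{1-a}{1+\theta}\,\tau,\qquad h=\theta\tau_2 .
$$
*Suppose $W_i$ has length $\tau_i$ and defect at most $e_i$, for $i=1,2$. Then the block $W_1,(h,s),W_2$ has length $\tau$ and defect at most*
$$
e_2+a^2\min\{1,e_1+s\}.
$$
*Moreover, $a\sqrt k\le\theta\le a$, and with $b=(1-a)/(1+a)$,*
$$
b\tau\le\tau_2\le(1+e_1+s)\,b\tau. \tag{9}
$$

*Proof.* The three lengths sum to $\tau$. We have $k\le m\le1$, which gives the bounds on $\theta$ and the first inequality in (9). Also $1-k\le\min\{1,e_1+s\}$. The second inequality in (9) follows from
$$
1+\theta\ge1+ak\ge(1+a)\Bigl(1-\frac{1-k}2\Bigr)
$$
and the bound $(1-u/2)^{-1}\le1+u$ on $[0,1]$.

Consider a run of the joined block. Let $x$ be the iterate after $W_1$, let $y=x-h\hat g$ be the next iterate, and let $w$ be the last. Let $R_1$ and $R_2$ be the surpluses of the runs of $W_1$ and $W_2$. Put
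$$
\Delta=\mathrm Ef(x)-\mathrm Ef(w),\qquad V=(1+s)h^2\,\mathrm E\|\nabla f(x)\|^2 .
$$
Applying (7) to $W_2$ with $z=x$ gives
$$
R_2\le-\tfrac12\mathrm E\|w-x\|^2+\tau_2\Delta+\tfrac12V. \tag{10}
$$

We cannot take $z=w$, since $w$ depends on later noise. Instead, let $\bar w$ be the conditional expectation of $w$ given the history at the end of $W_1$. This point is determined before the joining step, so it is admissible in (7). Jensen's inequality gives
$$
\mathrm Ef(\bar w)\le\mathrm Ef(w),\qquad\mathrm E\|x-\bar w\|^2\le\mathrm E\|x-w\|^2 .
$$
For $z=\bar w$, the first two terms of (7) are therefore nonnegative. Dropping them gives
$$
\begin{aligned}
R_2&\le\tfrac12\mathrm E\|y-\bar w\|^2\\
&\le\tfrac12\mathrm E\|x-\bar w\|^2-h\,\mathrm E\langle\nabla f(x),x-\bar w\rangle+\tfrac12V\\
&\le\tfrac12\mathrm E\|x-w\|^2-h\Delta+\tfrac12V .
\end{aligned} \tag{11}
$$
The last line uses $\langle\nabla f(x),x-\bar w\rangle\ge f(x)-f(\bar w)$. Adding (10) and (11) yields
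$$
(\tau_2-h)\Delta\ge2R_2-V .
$$

Since $\theta<1$, we have $\tau_2>h$. The surplus of the whole run thus satisfies
$$
R=R_1+R_2+(\tau_1+h)\Delta-\tfrac12V\ \ge\ R_1+\mu\bigl(R_2-\tfrac12V\bigr),
$$
where
$$
\mu=1+\frac{2(\tau_1+h)}{\tau_2-h}=\frac{(1+a)(1+\theta)}{(1-a)(1-\theta)} .
$$
The identity $1-\theta^2=(1-a^2)/m$ gives $\mu\tau_2^2=m\tau^2$, and hence $\mu h^2=k\tau_1^2$. By (6) for $W_1$,
$$
\tfrac12\mu V=\tfrac12(1-e_1)\tau_1^2\,\mathrm E\|\nabla f(x)\|^2\le R_1 .
$$
By (6) for $W_2$, it follows that
$$
R\ge\mu R_2\ge\tfrac12m(1-e_2)\tau^2\,\mathrm E\|\nabla f(w)\|^2 .
$$
Finally, $1-m(1-e_2)\le e_2+a^2(1-k)$. ∎

### A.3 Short blocks

**Lemma A.3.**

1. *A single step with $h\le1/4$ and $s\le1/4$ has defect at most $3s$.*
2. *A block of $n=\lceil8\rho\rceil$ equal steps, with noise level $\rho-1$ and total length $\tau\le1/40$, has defect at most $1/4$.*

*Proof.* For the first claim, put $g_i=\nabla f(x_i)$, $v=g_1-g_0$, and $\xi=\hat g_0-g_0$. Smoothness and convexity give (Nesterov, 2004, Theorem 2.1.5)
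$$
f(x_0)-f(x_1)\ge h\langle g_1,\hat g_0\rangle+\tfrac12\|v\|^2 .
$$
Since $\mathrm E\langle g_0,\xi\rangle=0$, we have
$$
2\mathrm E\langle g_1,\hat g_0\rangle=G_0+G_1-\mathrm E\|v\|^2+2\mathrm E\langle v,\xi\rangle .
$$
Completing the square and using $\mathrm E\|\xi\|^2\le sG_0$ gives
$$
\frac{2R}{h^2}\ge G_1-sG_0+\frac{1-h}{h}\mathrm E\|v\|^2+2\mathrm E\langle v,\xi\rangle\ge G_1-\frac{s}{1-h}G_0 .
$$
The Lipschitz property gives $\sqrt{G_1}\ge(1-h\sqrt{1+s})\sqrt{G_0}\ge\frac23\sqrt{G_0}$. Hence $2R/h^2\ge(1-3s)G_1$.

For the second claim, put $h=\tau/n$ and $M^2=\max_{0\le t\le n}G_t$. The noise terms are orthogonal in $L_2$, so any two iterates have $L_2$ distance at most
$$
\tau M+h\sqrt{n\rho}\,M\le2\tau M .
$$
Thus $G_t\ge(1-2\tau)^2M^2$ for every $t$. Smoothness and $\rho h/2\le\tau$ give
$$
f_t-f_{t+1}\ge h(1-\rho h/2)G_t\ge h(1-5\tau)M^2 .
$$
Summing these decreases in the definition of $R$ yields
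$$
R\ge\tfrac12\tau^2M^2\Bigl(1-5\tau-\frac\rho n\Bigr)\ge\tfrac12\cdot\tfrac34\,\tau^2G_n .\qquad∎
$$

### A.4 Chains of decreasing blocks

Fix an integer $J\ge5$, lengths $\tau>\tau_0>0$, a noise level $s$, and $0\le e'<1$. Set $r_J=\tau$. While $r_j>\tau_0$, use the formulas of Lemma A.2 with total length $r_j$, $a=2/j$, and $e_1=e'$ to split
$$
r_j=\ell_j+h_j+r_{j+1},\qquad\ell_j=2r_j/j .
$$
We call the lengths $\ell_j$ and the final remainder the *pieces* of the chain.

**Lemma A.4.** *The chain has at most $J\sqrt{\tau/\tau_0}$ pieces, and*
$$
\sum_j\ell_j^q\le2J^{1/4}\tau^q\qquad\text{for }3/4\le q\le1 .
$$
*Fill each $\ell_j$ with a block of defect at most $e'$, and the remainder with a block of defect at most $e''$. Together with the joining steps $(h_j,s)$, they form a block of length $\tau$ and defect at most*
$$
e''+\frac4{J-1}\min\{1,e'+s\}.
$$

*Proof.* We have $r_{j+1}/r_j\le1-2/j\le j^2/(j+1)^2$, so $r_j\le\tau J^2/j^2$. A split at index $j$ therefore requires $j<J\sqrt{\tau/\tau_0}$. Since the indices start at $J\ge5$, this bounds the number of pieces. Next,
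$$
\sum_j(\ell_j/\tau)^q\le(2/J)^q\sum_{j\ge J}(J/j)^{3q}\le(2/J)^q\Bigl(1+\frac J{3q-1}\Bigr)\le2J^{1-q}\le2J^{1/4}.
$$
For the defect, apply Lemma A.2 from the last split to the first and use $\sum_{j\ge J}4/j^2\le4/(J-1)$. ∎

## B Proof of the bounds at a fixed batch size

Every step in this appendix has noise level $s=\rho-1>0$. Suppose that, for every $\tau\ge1$, some block of length $\tau$ has defect at most one and $O(\tau^q)$ steps. Then (8), with padding by zero steps, gives $\mathcal E_T(\rho)=O(T^{-1/q})$. We construct such blocks in two ways.

### B.1 Small noise

Put $J=400$, $A=8J$, and $q=q_*+J\sqrt s$. Assume $J\sqrt s\le1/5$, so that $3/4\le q\le1$. Define $\phi(u)=1+Js/u$.

We claim that, for all $\tau\ge1/16$ and $8s\le u\le\sqrt s$, there is a block of length $\tau$ and defect at most $u-s$ whose number of steps satisfies
$$
T+1\le A\tau^q\phi(u). \tag{12}
$$
Each recursive call below has length at most $0.6\tau$, so the induction is well founded. The quantity $T+1$ is additive under joining.

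**Short lengths.** If $\tau\le1/4$, use one step. Its defect is at most $3s\le u-s$ by Lemma A.3, and $2\le A/16\le A\tau^q$.

**The silver split.** Suppose $\tau>1/4$ and $u\ge16s$. Apply Lemma A.2 with $a=a_*$ and $e_i=u_i-s$, where
$$
u_1=\min\Bigl\{\frac u{\sqrt2\,a_*},\sqrt s\Bigr\},\qquad u_2=\frac u{\sqrt2}.
$$
Both values lie in $[8s,\sqrt s]$. Since $1+a_*=\sqrt2$, the joined block has defect at most $u_2-s+a_*^2u_1\le u-s$.

Here $b=a_*$, so (9) places both lengths in $[a_*\tau,(1+\sqrt s)a_*\tau]$. In particular, they exceed $1/16$. Also $1/u_1+1/u_2\le2/u+1/\sqrt s$, so
$$
\phi(u_1)+\phi(u_2)\le2\phi(u)+J\sqrt s\le2\phi(u)\bigl(1+J\sqrt s/2\bigr).
$$
The induction hypothesis gives
$$
T+1\le A\tau^q\phi(u)\cdot2a_*^q(1+\sqrt s)\bigl(1+J\sqrt s/2\bigr).
$$
Now $2a_*^q=a_*^{J\sqrt s}\le e^{-352\sqrt s}$, while the last two factors have product at most $e^{201\sqrt s}$. This proves (12) in this case.

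**The chain.** Suppose $\tau>1/4$ and $u<16s$. Put $u'=(J-1)s\in[8s,\sqrt s]$, and use Lemma A.4 with $\tau_0=1/4$ and $e'=u'-s$. Fill every piece of length at most $1/4$, including the remainder, with one step. Fill the other pieces by induction with parameter $u'$. The defect is at most $3s+4s\le u-s$.

Using $\phi(u')<2.01$ and $\sqrt{4\tau}\le4\tau^q$, we obtain
$$
T+1\le2J^{1/4}A\tau^q\phi(u')+2J\sqrt{4\tau}\le(4.02J^{1/4}+1)A\tau^q\le20A\tau^q .
$$
Since $\phi(u)>J/16=25$, this completes the proof of (12).

Taking $u=\sqrt s$ now gives
$$
p(\rho)\ge1/q\ge p_*-p_*^2J\sqrt s\ge p_*-800\sqrt s .
$$
If $J\sqrt s>1/5$, the right side is below one, and the bound follows from the next subsection.

### B.2 Arbitrary noise

Put $J=17$, $\tau_0=1/40$, and $n=\lceil8\rho\rceil$. We construct a block of defect at most $1/2$ for every length $\tau$.

For $\tau\le\tau_0$, use the $n$ equal steps of Lemma A.3. For $\tau>\tau_0$, use Lemma A.4 with $e'=1/2$. Fill the pieces $\ell_j\le2\tau/17$ recursively, and fill the remainder with $n$ equal steps. The defect is at most $1/4+4/16=1/2$.

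In the first split, $a=2/17$ and $k=1/(2\rho)$. Lemma A.2 gives
$$
h_J\ge a\sqrt k\,\frac{1-a}{1+a}\,\tau\ge\gamma\tau,\qquad\gamma=\frac1{16\sqrt\rho}.
$$
Thus $\sum_j\ell_j/\tau\le1-\gamma$, while Lemma A.4 gives $\sum_j(\ell_j/\tau)^{3/4}\le5$. Put $q=1-\gamma/8$. By Hölder's inequality,
$$
\sum_j(\ell_j/\tau)^q\le(1-\gamma)^{1-\gamma/2}\,5^{\gamma/2}=:\vartheta .
$$
We have $\vartheta<1$ because $1-\gamma/2\ge31/32>\frac12\log5$.

Set $A=40J(n+1)/(1-\vartheta)$. We show by induction that the number of steps satisfies $T\le A\tau^q+n$. This is immediate for $\tau\le\tau_0$. Otherwise,
$$
T\le\sum_j(A\ell_j^q+n+1)+n\le\vartheta A\tau^q+(n+1)J\sqrt{40\tau}+n\le A\tau^q+n,
$$
using $\sqrt{40\tau}\le40\tau^q$. Hence $p(\rho)\ge1/q\ge1+1/(128\sqrt\rho)$.

### B.3 Upper bounds and larger batches

The bound $p(\rho)\le p_*$ is (3). The arcsine bound follows from $\mathcal E_T(\rho)\ge\mathcal R_T(\rho)$ and Theorem 4.1. Both constructions above, and the moment formula (4), depend on the oracle and batch size only through $s=(\rho-1)/B$. This gives the statement for a fixed $B$ and completes the proof of Theorem 3.1. ∎

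## C Proof of the silver sample complexity

Throughout this appendix, $q=q_*$ and all constants are absolute. For $0<e\le1/2$, let $\mathcal C(\tau,e)$ be the infimum of $\sum_t1/s_t$ over blocks of length $\tau$ and defect at most $e$ whose noise levels lie in $(0,1]$. We prove
$$
\mathcal C(\tau,1/2)=O(\tau^q)\qquad\text{for }\tau\ge1. \tag{13}
$$

This implies Theorem 3.2. Take $\tau=1/(2\varepsilon)$, choose a block within a factor two of the infimum, and set $B_t=\lceil\rho/s_t\rceil$. By (2), SGD with these batches is a run of the block. Its error is at most $\varepsilon$ by (8). Finally, $T\le\sum_t1/s_t$ and $N\le2\rho\sum_t1/s_t$.

### C.1 Bounded lengths

For every fixed $\tau_0$, there is a constant $K$ such that
$$
\mathcal C(\tau,e)\le K/e\qquad\text{for }0<\tau\le\tau_0,\quad0<e\le1/2. \tag{14}
$$
For $\tau_0=1/4$, use one step with $s=e/3$. To double the range, apply Lemma A.2 with $a=1/2$ and $e_1=e_2=s=e/2$. Both blocks have length at most $\tau/2$, and the joined defect is at most $3e/4$. This replaces $K$ by $4K+2$.

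### C.2 A tilted split

With $b=(1-a)/(1+a)$, define
$$
P(a)=a^q+b^q,\qquad Q(a)=a^{1+q/2}+b^{q/2}.
$$
At $a=a_*$, we have $b=a_*$, $db/da=-1$, and $a_*^q=1/2$. Consequently,
$$
P(a_*)=1,\qquad P'(a_*)=0,\qquad Q(a_*)=1,\qquad(Q^2)'(a_*)=\sqrt2-q>\tfrac12 .
$$

Write $\Lambda=\log\tau$ and choose
$$
a=a_*-\frac{16}\Lambda .
$$
Take $\tau_0$ to be a sufficiently large absolute constant. For $\tau\ge\tau_0$, we then have $a\ge1/3$, and Taylor's theorem gives
$$
P(a)\le1+O(\Lambda^{-2}),\qquad Q(a)^2\le1-\frac8\Lambda\le\Bigl(1-\frac2\Lambda\Bigr)^4. \tag{15}
$$

Given a required defect $e$, put
$$
\bar e=\min\{e,\Lambda^{-2}\},\qquad s=\frac{\bar e}{\Lambda^2},\qquad\tilde e=\bar e-s,
$$
$$
e_1=\frac{a^{q/2-1}}{Q(a)}\,\tilde e,\qquad e_2=\frac{b^{q/2}}{Q(a)}\,\tilde e .
$$
Then $e_2+a^2e_1=\tilde e$. In particular, $e_2\le\Lambda^{-2}$ and $e_1+s\le10\Lambda^{-2}\le1/2$. Lemma A.2 gives a joined defect of at most $\tilde e+a^2s\le e$, so
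$$
\mathcal C(\tau,e)\le\mathcal C(\tau_1,e_1)+\mathcal C(\tau_2,e_2)+\frac1s. \tag{16}
$$
Here $\tau_1=a\tau$, and (9) gives $\tau_2\le(1+10\Lambda^{-2})b\tau$. Both lengths lie in $[\tau/3,2\tau/3]$.

### C.3 Summing the losses

Define the potential
$$
\Psi(\tau,e)=\tau^q\Bigl(1+\frac1{e\log^4\tau}\Bigr).
$$
The definition of $\bar e$ gives $\Psi(\tau,\bar e)\le(1+\Lambda^{-2})\Psi(\tau,e)$. Our choice of defects gives
$$
\frac{a^q}{e_1}+\frac{b^q}{e_2}=\frac{Q(a)^2}{\tilde e}.
$$
Since $\log\tau_i\ge\Lambda-2$, it follows from (15) that, uniformly in $e$,
$$
\begin{aligned}
\Psi(\tau_1,e_1)+\Psi(\tau_2,e_2)
&\le(1+10\Lambda^{-2})\,\tau^q\Bigl\{P(a)+\frac{Q(a)^2}{\tilde e(\Lambda-2)^4}\Bigr\}\\
&\le\{1+O(\Lambda^{-2})\}\,\tau^q\Bigl(1+\frac1{\tilde e\Lambda^4}\Bigr)\\
&\le\{1+O(\Lambda^{-2})\}\,\Psi(\tau,e).
\end{aligned} \tag{17}
$$
The last line uses $\tilde e=(1-\Lambda^{-2})\bar e$. For large enough $\tau_0$, the joining step costs
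$$
\frac1s=\frac{\Lambda^2}{\bar e}\le\Lambda^6\tau^{-q}\,\Psi(\tau,\bar e)\le\Lambda^{-2}\Psi(\tau,e). \tag{18}
$$

Let $K_n$ be the larger of one and the supremum of $\mathcal C(\tau,e)/\Psi(\tau,e)$ over
$$
\tau_0/3\le\tau\le(3/2)^n\tau_0,\qquad0<e\le1/2 .
$$
By (14), $K_0$ is finite. If $(3/2)^n\tau_0<\tau\le(3/2)^{n+1}\tau_0$, then $\tau_1$ and $\tau_2$ lie in the range defining $K_n$. Combining (16)–(18) gives, for an absolute constant $C'$,
$$
K_{n+1}\le\Bigl(1+\frac{C'}{\{\log\tau_0+n\log(3/2)\}^2}\Bigr)K_n .
$$
The product of these factors converges, so $\sup_nK_n<\infty$. Since $\Psi(\tau,1/2)=O(\tau^q)$, this proves (13) for $\tau\ge\tau_0$. The remaining lengths are covered by (14). ∎

## D Proof of the exact rare-feature exponent

Constants in this appendix depend only on $\rho$. Put
$$
\alpha=\arccos\rho^{-1/2}\in(0,\pi/2),\qquad\nu=\frac1{\bar p}=\frac\pi{2(\pi-\alpha)}\in(1/2,1),
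$$
and define $U(y)=\log(1-2y\cos\alpha+y^2)$. A step $h$ contributes $U(\sqrt\rho\,h\lambda)$ to the logarithm of the product in $\mathcal R_T$. For $y\ge0$,
$$
(1-\cos\alpha)(1+y^2)\le e^{U(y)}\le1+y^2. \tag{19}
$$

For $|\varphi|<\pi$, integration by parts and Euler's beta integral give
$$
\int_0^\infty\log(1+ye^{i\varphi})\,y^{-1-\nu}\,dy=\frac{\pi e^{i\nu\varphi}}{\nu\sin\pi\nu}.
$$
Take twice the real part at $\varphi=\pi-\alpha$. Since $\nu\varphi=\pi/2$, we obtain
$$
\int_0^\infty U(y)\,y^{-1-\nu}\,dy=0. \tag{20}
$$

### D.1 Lower bound over all real step sizes

Fix $h\in\mathbb R^T$ and let
$$
\eta=\sup_{0<\lambda\le1}\lambda\prod_t(1-2h_t\lambda+\rho h_t^2\lambda^2)>0 .
$$
We must show $\eta\ge cT^{-\bar p}$, so we may assume $\eta\le1/4$.

Discard every step with $h_t\le0$ or $h_t\ge2/(\rho\eta)$. Each discarded factor is at least one for $\lambda\ge\eta$. Each retained factor is at most one for $\lambda\le\eta$. Let $S(\lambda)$ be the sum of $U(\sqrt\rho\,h_t\lambda)$ over the retained steps. Then
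$$
S(\lambda)\le0\ \text{ on }(0,\eta],\qquad S(\lambda)\le\log(\eta/\lambda)\ \text{ on }[\eta,1].
$$
Thus $S\le0$ on $(0,1]$ and $S\le-\log2$ on $[2\eta,4\eta]$, which gives
$$
\int_0^1S(\lambda)\lambda^{-1-\nu}\,d\lambda\le-c\,\eta^{-\nu}.
$$

For $\lambda\ge1$, (19) gives $U(\lambda y)\le U(y)+2\log\lambda+C$. Since $S(1)\le0$,
$$
\int_1^\infty S(\lambda)\lambda^{-1-\nu}\,d\lambda\le CT .
$$
By (20), applied to each retained step after a change of scale, the two integrals sum to zero. Hence $c\,\eta^{-\nu}\le CT$, which is the required bound.

### D.2 A matching schedule

For $z>0$, put $F(t)=U(zt^{-\bar p})$. We first show that
$$
\sum_{j\ge1}F(j)\le-\log z+C\qquad\text{uniformly in }z. \tag{21}
$$

The function $x\mapsto U(e^x)$ has first and second derivatives $2\operatorname{Re}\{w/(1+w)\}$ and $2\operatorname{Re}\{w/(1+w)^2\}$, where $w=e^{x+i(\pi-\alpha)}$. Both are bounded by (19). Therefore
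$$
|F(t)-F(1)|\le C|\log t|,\qquad|F''(t)|\le C/t^2,
$$
uniformly in $z$. The first bound gives $\int_0^1F=F(1)+O(1)$. The second, with the trapezoidal rule, gives
$$
\sum_{j\ge1}F(j)=\int_1^\infty F+\tfrac12F(1)+O(1).
$$
The sum and integral converge because $\bar p>1$. Substituting $y=zt^{-\bar p}$ in (20) shows that $\int_0^\infty F=0$. The sum therefore equals $-\frac12U(z)+O(1)$, and (19) proves (21).

For an integer $n\ge1$, take the steps
$$
h_j=\frac1\rho\Bigl(\frac nj\Bigr)^{\bar p},\qquad j=1,\ldots,n .
$$
At curvature $\lambda$, their log-product is $\sum_{j\le n}F(j)$ with $z=\lambda n^{\bar p}/\sqrt\rho$. For $j>n$, we have $zj^{-\bar p}\le1$. Since $U(y)\ge-Cy$ on $[0,1]$, it follows that $\sum_{j>n}F(j)\ge-C_1\lambda n$. By (21),
$$
\sum_{j\le n}F(j)\le-\log z+C+C_1\lambda n .
$$

Append $\lceil C_1\rho n\rceil$ steps of size $1/\rho$. Each contributes
$$
\log\bigl(1-2\lambda/\rho+\lambda^2/\rho\bigr)\le-\lambda/\rho,
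$$
so together they cancel the term $C_1\lambda n$. The resulting schedule has $O(n)$ steps, and its error at every $\lambda\in(0,1]$ is at most $C\lambda/z=O(n^{-\bar p})$. Choose $n$ proportional to $T$ and pad with zero steps. Bounded values of $T$ are absorbed into the constant. This completes the proof of Theorem 4.1. ∎
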